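# Distributionally robust mixed-integer programming with Wasserstein metric and incomplete data: beyond biaffine losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a three-level distributionally robust problem in which each of $K$ training samples is known only to lie in a polytope. Ketkov reformulated this problem as a mixed-integer linear program (MILP) when the loss is biaffine. We treat maxima of any number of biaffine or, more generally, concave piecewise affine functions. First, for every $\delta\in(0,1]$ we construct an MILP whose objective lies between the true objectives at the Wasserstein radii $\varepsilon$ and $(1+\delta)\varepsilon$. It has no new integer variables, and its size is nearly linear in $K$ and quadratic in $1/\delta$. Secondly, we give a smaller MILP with a sharp error bound of order $1/K$, which is exact if only one of the functions depends on the uncertain parameters. Finally, in dimension at least two, we show that every convex piecewise affine loss outside this exact class makes the problem NP-hard. For such losses, exact reformulations cannot be constructed in polynomial time unless NP = coNP.

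**Keywords:** Distributionally robust optimization; Mixed-integer programming; Wasserstein metric; Incomplete data; Approximation scheme

## 1. Introduction

Wasserstein distributionally robust optimization (DRO) protects a decision against all distributions close to the empirical distribution of a data set. If the observations are noisy, censored or aggregated, the empirical distribution is itself unknown. Ketkov [1] models this situation by confining each sample to a polytope. An adversary selects the samples and then a distribution close to their empirical distribution.

Theorem 1 of [1] turns the resulting min-max-max problem into an MILP when the loss is biaffine. The expectation of such a loss depends only on the mean of the distribution, so it cannot express risk aversion or the cost of exceeding a threshold. It is observed in [1] that the minimax argument fails for a maximum of two biaffine functions, and more general losses are left for future research. We determine how far the theorem extends.

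### 1.1. Related literature

**DRO with complete data.** Mohajerin Esfahani and Kuhn [2] give exact convex reformulations for maxima of concave functions. Gao and Kleywegt [3] show that a worst-case distribution needs to split at most one sample. Chen, Fattahi and Shafiee [4] express the worst-case expectation as an allocation of the transport budget among the samples, with two pieces of the loss per sample. Our Lemma 1 uses the same decomposition. For a known sample, the attainable loss is concave in the allocated budget, so one Lagrange multiplier suffices. Maximizing over the location of the sample destroys this concavity.

**DRO with incomplete data.** Bennouna and Van Parys [5] and Ren and Bidkhori [6] use other ambiguity sets for corrupted and missing data, respectively. For the model with sample-wise polytopes, we know of no reformulation beyond the biaffine case of [1].

**Sums of maxima and dynamic programming.** Robust optimization of sums of piecewise linear functions has been approached through conservative relaxations [7] and, for budgeted uncertainty, through dynamic programming and approximation schemes [8]. We borrow three general techniques: writing a dynamic program as a linear program [9], merging rounded knapsack tables along a binary tree [10], and bounding the duality gap of a separable problem by the nonconvexity of a few terms [11].

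### 1.2. Our approach and contributions

Once a sample's transport budget, two pieces of the loss and their weights are fixed, its worst-case contribution is the value of a linear program. We round budgets and weights upwards, dualize these programs and combine them by a dynamic program. All rounding errors are absorbed by a small increase of the radius. The results are as follows.

- Theorem 1 gives a conservative MILP of any prescribed accuracy for any number of pieces. For nonnegative losses, its relative error is at most $\delta$.
- Theorem 2 gives an exact MILP for a class of losses that strictly contains the biaffine ones. For binary decisions, this class includes minima of biaffine functions, for which only approximate solution is suggested in [1]. For all other losses, we bound the error of the same MILP with the optimal constant.
- Theorem 3 shows that, among convex piecewise affine losses with general polyhedral data, the exact class cannot be enlarged unless NP = coNP. Under the same assumption, $1/\delta$ cannot be replaced by $\log(1/\delta)$ in Theorem 1. The full problem is $\Sigma_2^p$-hard even for two biaffine pieces and interval data.

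Section 2 states the model, Section 3 proves the results, and Section 4 gives two examples.

**Notation.** We write $\mathcal K=\{1,\dots,K\}$ and $\mathcal R=\{1,\dots,R\}$. The norm $\|\cdot\|$ is the $l_1$-norm or the $l_\infty$-norm, and $\|\cdot\|_*$ is its dual. All input data are rational and encoded in binary.

## 2. Problem formulation

We make the following assumptions.

**A1.** The decision set $X$ is described by linear constraints and by integrality of some, possibly none, of the variables.

**A2.** The loss is $\ell(x,c)=\max_{r\in\mathcal R}\ell_r(x,c)$, where
$$\ell_r(x,c)=\min\{a^\top c+a_0:(a,a_0)\in Y_r(x)\}.$$
For $x\in X$, the set $Y_r(x)$ is a nonempty polytope. It is given by linear inequalities in $x$, $a$, $a_0$ and possibly auxiliary continuous variables.

**A3.** The sets $S_k=\{c\in\mathbb R^n:B^{(k)}c\le b^{(k)}\}$, $k=0,\dots,K$, are nonempty and bounded. The support is $S_0$, and sample $k\in\mathcal K$ lies in $S_k\subseteq S_0$.

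Taking each $Y_r(x)$ to be a singleton $\{A_rx+\alpha_r\}$ gives all maxima of biaffine functions. With $R=1$, this is the setting of [1].

If $X$ is binary, each $\ell_r$ may also be a minimum of biaffine functions with coefficient vectors $A_jx+\alpha_j$. Indeed, let $Y_r(x)$ consist of the vectors $\sum_j(A_jy_j+\mu_j\alpha_j)$ with
$$\mu\ge0,\qquad \sum_j\mu_j=1,\qquad 0\le y_j\le\mu_j\mathbf 1,\qquad \sum_jy_j=x.$$
For binary $x$, these constraints force $y_j=\mu_jx$.

**Definition 1.** The type-1 Wasserstein distance $W(\mathbb Q,\mathbb Q')$ between distributions on $S_0$ is the minimum of $\mathbb E\|c-c'\|$ over all couplings of $c\sim\mathbb Q$ and $c'\sim\mathbb Q'$.

Let $\widehat{\mathbb Q}_z$ be the empirical distribution of $z=(z_1,\dots,z_K)$. For $\varepsilon>0$, the problem of [1] is
$$\min_{x\in X}V_\varepsilon(x),\qquad 
V_\varepsilon(x):=\max_{z\in S_1\times\dots\times S_K}\ \max_{\mathbb Q:\,W(\widehat{\mathbb Q}_z,\mathbb Q)\le\varepsilon}\mathbb E_{\mathbb Q}\,\ell(x,c).\tag{F}$$
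We denote by $L(x)$ the Lipschitz constant of $\ell(x,\cdot)$ on $S_0$, and put $D=\max_{k\in\mathcal K}\operatorname{diam}S_k$. When $x$ is fixed, we write $\ell(c)$ for $\ell(x,c)$.

## 3. Solution approach

### 3.1. General case

A *plan* consists of a point $z_k\in S_k$ and a finitely supported distribution $\mathbb P_k$ on $S_0$ for every $k\in\mathcal K$. Its *cost* is $\sum_k\mathbb E_{\mathbb P_k}\|c-z_k\|$, and its *value* is $\sum_k\mathbb E_{\mathbb P_k}\ell(c)$.

**Lemma 1.** *For $x\in X$, the number $KV_\varepsilon(x)$ is the largest value of a plan of cost at most $K\varepsilon$. It is attained by a plan in which every $\mathbb P_k$ has at most two atoms.*

*Proof.* A coupling of $\widehat{\mathbb Q}_z$ with another distribution sends each $z_k$ to some distribution $\mathbb P_k$ on $S_0$. This gives the stated problem, except that the $\mathbb P_k$ need not be finitely supported.

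The vector $\mathbb E_{\mathbb P_k}(\|c-z_k\|,\ell(c))$ lies in the convex hull of the compact set $\{(\|c-z_k\|,\ell(c)):c\in S_0\}$. It is therefore realized by a finitely supported distribution. Keep the atoms of that distribution and maximize the expected loss over their weights, with total mass and cost fixed. This linear program has two equations, so it has an optimal solution with at most two positive weights. The maximum over two-atom plans is attained by compactness. ∎

For $\omega=(p,r_1,r_2)\in[0,1]\times\mathcal R^2$, put $p_1=p$ and $p_2=1-p$. For $\lambda,t\ge0$, define
$$h_{k\omega}(x,\lambda)=\max\ \sum_{i=1}^2p_i\big(\ell_{r_i}(x,c_i)-\lambda\|c_i-z\|\big),$$
$$\phi_{k\omega}(x,t)=\max\Big\{\sum_{i=1}^2p_i\ell_{r_i}(x,c_i):\ \sum_{i=1}^2p_i\|c_i-z\|\le t\Big\}.$$
Both maxima are over $z\in S_k$ and $c_1,c_2\in S_0$.

**Lemma 2.** *For $x\in X$,*
$$\phi_{k\omega}(x,t)=\min_{\lambda\ge0}\{\lambda t+h_{k\omega}(x,\lambda)\}.\tag{1}$$
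*Moreover, $h_{k\omega}(x,\lambda)\le s$ if and only if there exist $\gamma,\nu_1,\nu_2\ge0$ and $(a_i,a_{0i})\in Y_{r_i}(x)$, $i=1,2$, such that*
$$\begin{aligned}
&b^{(k)\top}\gamma+\sum_{i=1}^2p_i\big(a_{0i}+b^{(0)\top}\nu_i\big)\le s,\\
&B^{(k)\top}\gamma=\sum_{i=1}^2p_i\big(a_i-B^{(0)\top}\nu_i\big),\\
&\|a_i-B^{(0)\top}\nu_i\|_*\le\lambda,\qquad i=1,2.
\end{aligned}\tag{2}$$

*Proof.* Each $\ell_r(x,\cdot)$ is a minimum of finitely many affine functions. Thus $\phi_{k\omega}$ is the value of a bounded linear program, which is feasible with $c_1=c_2=z$. Dualizing its budget constraint gives (1).

Next, $-\lambda\|c_i-z\|=\min\{w_i^\top(z-c_i):\|w_i\|_*\le\lambda\}$. Hence $h_{k\omega}$ is the maximum over $(z,c_1,c_2)$ of the minimum over $(a_i,a_{0i},w_i)_{i=1,2}$ of
$$\sum_ip_i\big((a_i-w_i)^\top c_i+w_i^\top z+a_{0i}\big).$$
This function is biaffine and both domains are nonempty polytopes, so the two operations commute. The inner maximum is then
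$$\sigma_k\Big(\sum_ip_iw_i\Big)+\sum_ip_i\big(a_{0i}+\sigma_0(a_i-w_i)\big),$$
where
$$\sigma_k(w)=\max_{c\in S_k}w^\top c=\min\{b^{(k)\top}\gamma:B^{(k)\top}\gamma=w,\ \gamma\ge0\}.$$
Substituting these minima and eliminating $w_i=a_i-B^{(0)\top}\nu_i$ gives (2). ∎

For fixed $k$ and $\omega$, the conditions of Lemma 2 can be written as linear constraints in all variables, including $x$, $\lambda$ and $s$. We call this system a *block*.

We now choose the grids. Fix $\delta\in(0,1]$ and a rational $\Delta\ge\max\{\varepsilon,\operatorname{diam}S_0\}$, computed from a bounding box of $S_0$. Set
$$H=\lceil\log_2K\rceil,\quad N=\Big\lceil\frac{2(H+6)}{\delta}\Big\rceil,\quad \rho=1+\frac1N,\quad u=\frac\varepsilon N,\quad I=\Big\lceil\log_2\frac\Delta u\Big\rceil.$$
Let $\Gamma=\{j2^i:i,j\in\mathbb Z_+,\ j\le2N\}$, and let $\langle t\rangle$ be the least element of $\Gamma$ that is at least $t$. Then
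$$\langle t\rangle\le\rho t+1\quad(t\in\mathbb R_+),\qquad\langle t\rangle\le\rho t\quad(t\in\mathbb Z_+).\tag{3}$$
Indeed, $\langle t\rangle=\lceil t\rceil$ for $t\le2N$. If $N2^i<t\le2N2^i$, then $\langle t\rangle\le t+2^i\le\rho t$.

Define
$$\mathcal J=\{j\in\Gamma:j\le(1+\delta)KN\},\qquad
\mathcal P=\{2^{-I}j:j\in\Gamma,\ j\le2^I\},\qquad\Omega=\mathcal P\times\mathcal R^2.$$
Fix a rooted tree of height at most $H$ with leaf set $\mathcal K$, in which every internal node $v$ has two children $v'$ and $v''$. Consider the problem
$$\begin{aligned}
\min\ \ &\zeta\\
\text{s.t. }\ &ju\,\lambda_{kj\omega}+h_{k\omega}(x,\lambda_{kj\omega})\le\pi_{k,j},\quad\lambda_{kj\omega}\ge0&&k\in\mathcal K,\ j\in\mathcal J,\ \omega\in\Omega,\\
&\pi_{v',i}+\pi_{v'',j}\le\pi_{v,\langle i+j\rangle}&&v\text{ internal},\ \ i,j,\langle i+j\rangle\in\mathcal J,\\
&\pi_{\mathrm{root},j}\le K\zeta&&j\in\mathcal J,\\
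&x\in X.
\end{aligned}\tag{F$_\delta$}$$
Each constraint involving $h_{k\omega}$ stands for a block with its own auxiliary variables. Thus (F$_\delta$) is an MILP whose only integer variables are those of $X$. Let $U_\delta(x)$ be its optimal value when $x$ is fixed.

**Theorem 1.** *Under A1–A3, every $x\in X$ satisfies*
$$V_\varepsilon(x)\le U_\delta(x)\le V_{(1+\delta)\varepsilon}(x)\le V_\varepsilon(x)+\delta\varepsilon L(x).$$
*If $\ell(x,\cdot)\ge0$ on $S_0$, then also $U_\delta(x)\le(1+\delta)V_\varepsilon(x)$. Besides the description of $X$, the MILP has*
$$O\big(KR^2\delta^{-2}\log^3(2K)\log(2\Delta/\varepsilon)\big)$$
*blocks and $O(K\delta^{-2}\log^4(2K))$ tree constraints. It can be constructed in time polynomial in the input length and $1/\delta$.*

*Proof.* Fix $x\in X$.

*Step 1: the value of the MILP.* By (1), the first group of constraints is equivalent to
$$\pi_{k,j}\ge\Phi_k(j):=\max_{\omega\in\Omega}\phi_{k\omega}(x,ju).$$
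A *labelling* assigns $j_k\in\Gamma$ to each leaf and $j_v=\langle j_{v'}+j_{v''}\rangle$ to each internal node. Labels do not decrease towards the root. By induction on the height of $v$, the least feasible $\pi_{v,j}$ is the maximum of $\sum_k\Phi_k(j_k)$ over labellings of the subtree at $v$ with $j_v=j$. Such labellings exist: give one leaf the label $j$ and the others the label $0$. Therefore
$$KU_\delta(x)=\max\Big\{\sum_k\Phi_k(j_k):\ j_{\mathrm{root}}\le(1+\delta)KN\Big\}.\tag{4}$$

*Step 2: the upper bound.* Take a labelling feasible in (4). The maximizers defining the $\Phi_k(j_k)$ form a plan of cost at most
$$u\sum_kj_k\le uj_{\mathrm{root}}\le(1+\delta)K\varepsilon.$$
Since $\ell\ge\ell_r$, its value is at least $\sum_k\Phi_k(j_k)$. Hence $U_\delta(x)\le V_{(1+\delta)\varepsilon}(x)$.

*Step 3: the lower bound.* Take an optimal two-atom plan for the radius $\varepsilon$. Let sample $k$ have cost $t_k$ and atoms $c_k,c_k'$ with weights $p_k,1-p_k$. Order the atoms so that $\ell(c_k)\ge\ell(c_k')$.

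Replace $p_k$ by $\tilde p_k=2^{-I}\langle2^Ip_k\rangle$, which belongs to $\mathcal P$ because $2^I\in\Gamma$. The value does not decrease. By (3), $\tilde p_k\le\rho p_k+2^{-I}$. Also $1-\tilde p_k\le1-p_k$, so the new cost satisfies
$$\tilde t_k\le\rho t_k+2^{-I}\Delta\le\rho t_k+u.$$
Put $j_k=\langle\tilde t_k/u\rangle$. Choosing $r_1,r_2$ to attain $\ell(c_k),\ell(c_k')$ shows that $\sum_k\Phi_k(j_k)\ge KV_\varepsilon(x)$. Since $\sum_kt_k\le KNu$,
$$\sum_kj_k\le K(\rho^2N+\rho+1)=K(N+4+2/N)\le KN\rho^6.$$
Applying the integer case of (3) at each level of the tree gives
$$j_{\mathrm{root}}\le KN\rho^{H+6}\le KNe^{\delta/2}\le(1+\delta)KN.$$
The labelling is feasible in (4), so $U_\delta(x)\ge V_\varepsilon(x)$.

*Step 4: the error.* Write $V'=V_{(1+\delta)\varepsilon}(x)$ and take a plan attaining $KV'$. Mix each $\mathbb P_k$ with the point mass at $z_k$, using weights $1/(1+\delta)$ and $\delta/(1+\delta)$. The new cost is at most $K\varepsilon$. Thus
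$$(1+\delta)V_\varepsilon(x)\ge V'+\delta\bar\ell,\qquad\bar\ell:=\frac1K\sum_k\ell(z_k).$$
The additive bound follows from $\bar\ell\ge V'-(1+\delta)\varepsilon L(x)$. For a nonnegative loss, the relative bound follows from $\bar\ell\ge0$.

*Step 5: the size.* Each interval $(N2^i,2N2^i]$ contains $N$ elements of $\Gamma$. Hence $|\mathcal J|=O(N\log(2K))$ and $|\mathcal P|=O(N\log(2\Delta/\varepsilon))$. There are $KR^2|\mathcal J||\mathcal P|$ blocks and $O(K|\mathcal J|^2)$ tree constraints, and $N=O(\delta^{-1}\log(2K))$. All coefficients have polynomial encoding length. ∎

For a nonnegative loss, an optimal decision of (F$_\delta$) is therefore $(1+\delta)$-optimal in (F). If $X$ has no integer variables, this is a fully polynomial-time approximation scheme. For any loss, $U_\delta$ is an upper confidence bound on the true expected loss whenever $V_\varepsilon$ is one.

### 3.2. The case of many samples or one uncertain piece

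The following MILP has only $KR$ blocks:
$$\min\Big\{\lambda\varepsilon+\frac1K\sum_ks_k:\ h_{k,(1,r,r)}(x,\lambda)\le s_k\ \ (k\in\mathcal K,\ r\in\mathcal R),\ \lambda\ge0,\ x\in X\Big\}.\tag{5}$$
The variables with index $i=2$ have weight zero and can be deleted. For a biaffine loss, (5) is then the MILP of [1, Theorem 1], up to scaling $\gamma$. Let $\overline U(x)$ be the optimal value of (5) when $x$ is fixed.

**Theorem 2.** *Under A1–A3, every $x\in X$ satisfies*
$$V_\varepsilon(x)\le\overline U(x)\le V_\varepsilon(x)+\frac{L(x)D}{2K}.$$
*Moreover, $\overline U=V_\varepsilon$ on $X$ in each of the following cases:*

*(i) the functions $\ell_r$ with $r\ge2$ do not depend on $c$;*

*(ii) the norm is $l_1$, the set $S_0$ is a box, $X\subseteq\{0,1\}^n$, and $\ell(x,c)=\psi(c^\top x)$ for a nondecreasing function $\psi$.*

*Proof.* Fix $x$. The constraints of (5) say that $\ell(c)\le s_k+\lambda\|c-z\|$ on $S_k\times S_0$. Integrating along a plan gives $V_\varepsilon(x)\le\overline U(x)$.

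Subdivide $S_k\times S_0$ into finitely many polytopes on which both $\ell(c)$ and $\|c-z\|$ are affine. It suffices to impose the constraints on the set $E_k$ of their vertices. By linear programming duality, $K\overline U(x)$ is the maximum of $\sum_k\mathbb E\,\ell(c)$ over probability vectors on the sets $E_k$, subject to $\sum_k\mathbb E\|c-z\|\le K\varepsilon$.

This program has $K+1$ rows, so a basic optimal solution has at most $K+1$ positive weights. If every sample uses one pair $(z,c)$, the solution is a plan and $\overline U(x)=V_\varepsilon(x)$. Otherwise, exactly one sample $k$ uses two pairs $(z,c)$ and $(z',c')$, with weights $1-p$ and $p\le1/2$. We obtain a plan by giving these pairs a common first component without increasing the cost.

In general, replace $(z',c')$ by $(z,\tilde c)$, where $\tilde c$ lies on the segment $[z,c']$ at distance $\min\{\|c'-z'\|,\|c'-z\|\}$ from $z$. Then $\|\tilde c-c'\|\le\|z-z'\|\le D$. The value decreases by at most $pL(x)D$, which proves the error bound.

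In case (i), suppose first that $\ell=\ell_1$ at both $c$ and $c'$. Replace the two pairs by their weighted mean. The value does not decrease because $\ell_1$ is concave, and the cost does not increase because the norm is convex. Otherwise, a constant piece attains $\ell$ at one of the atoms, so this atom minimizes $\ell$. Exchanging names if necessary, let it be $c'$. Replacing $(z',c')$ by $(z,z)$ loses no value.

In case (ii), let $z^*$ maximize $x^\top z$ over $S_k$. Since $S_0$ is a box, we can increase the coordinates of $z^*$ in the support of $x$ to reach $\tilde c\in S_0$ with $x^\top\tilde c=\max\{x^\top c,x^\top z^*\}$. Then $\ell(\tilde c)\ge\ell(c)$ and
$$\|\tilde c-z^*\|_1=\max\{0,x^\top(c-z^*)\}\le\max\{0,x^\top(c-z)\}\le\|c-z\|_1.$$
Replace $(z,c)$ by $(z^*,\tilde c)$, and treat $(z',c')$ in the same way. ∎

Case (i) covers concave losses ($R=1$) and excess losses such as $\max\{c^\top x-\tau,0\}$. Case (ii) allows arbitrary polytopes $S_k$. It covers the interval, semi-bandit and bandit models of [1] with any nondecreasing convex piecewise affine disutility. Example 1 shows that the constant $1/2$ is optimal for every $K$.

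### 3.3. The case of two or more uncertain pieces

Fix a convex piecewise affine function $f:\mathbb R^n\to\mathbb R$ with rational coefficients. Its *pieces* are the affine functions that coincide with it on a nonempty open set, and $f$ is their maximum. We show that two nonconstant pieces suffice to make each sample encode a binary choice. Translating $f$ or adding a constant to it does not affect the complexity of the problem.

**Lemma 3.** *Suppose that $n\ge2$ and $f$ has at least two nonconstant pieces. After a rational translation and the addition of a constant, there are rational vectors $a,g,q,d$, with $q\ne0$, and a rational $\lambda>0$ such that:*

*(G1) $f(c)=a^\top c$ near $0$, $\|c\|=g^\top c$ near $q$, and $f(q)=\lambda\|q\|$;*

*(G2) $a^\top d<0<g^\top d$;*

*(G3) $a^\top v<\lambda\|v\|$ for every nonzero $v=\mu q+\nu d$ with $\mu\ge0$ and $\nu\in\mathbb R$.*

*Proof.* Let $a\ne a'$ be the gradients of two nonconstant pieces. If they are positive multiples of each other, let $a'$ be the longer one. Normalize so that $f(c)=a^\top c$ near $0$. By convexity, $f(c)\ge a'^\top c+a_0'$ everywhere for some $a_0'$. In both cases below, we put $\lambda=f(q)/\|q\|$.

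Suppose that $a'$ is a positive multiple of $a$. A vertex of the unit ball maximizing $a^\top v$ lies on at least two facets. One of them has an equation $g^\top v=1$ in which $g$ is not a positive multiple of $a$. Hence some rational $d$ satisfies (G2). Choose a rational $v$ in the relative interior of this facet, so close to the vertex that $a'^\top v>\|a\|_*$. For a sufficiently large multiple $q$ of $v$, we have $\lambda>\|a\|_*$. This gives (G1) and (G3).

Otherwise, the open cone $\{v:a^\top v<0<a'^\top v\}$ is nonempty. Choose a rational $q$ in it at which the norm is locally linear, and scale $q$ so that $f(q)>0$. This gives (G1). Choose a rational $d_0\ne0$ with $a^\top d_0=0$ and $g^\top d_0\ge0$. Then $d=d_0+\xi q$ satisfies (G2) for every $\xi>0$.

It remains to check (G3) when $a^\top v>0$. Since $v=(\mu+\nu\xi)q+\nu d_0$, this requires $\mu+\nu\xi<0$. Thus $\nu\ne0$ and $|\mu+\nu\xi|\le|\nu|\xi$, so
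$$a^\top v\le|\nu|\xi|a^\top q|,\qquad\|v\|\ge|\nu|\big(\|d_0\|-\xi\|q\|\big).$$
A sufficiently small rational $\xi$ gives (G3). ∎

**Lemma 4.** *Let the loss be a fixed $f$ satisfying (G1)–(G3), with $n\ge1$. Given positive integers $m_1,\dots,m_M,\bar T$, one can construct in polynomial time sets $S_0,\dots,S_K$ satisfying A3 and rationals $\eta>0$, $\kappa\in(0,\lambda]$, $\Theta$ and $\tau_0$ with the following properties. Put $\tau(T)=\tau_0-\eta T$.*

*(a) There is a nondecreasing $2\lambda$-Lipschitz function $\chi$ such that every plan of cost $t$ has value at most $\chi(t)$.*

*(b) For every integer $T\in[0,\bar T]$, we have $\tau(T)\ge\eta$. If $T$ is a subset sum of $m_1,\dots,m_M$, some plan has cost $\tau(T)$ and value $\lambda\tau(T)+\Theta$. Otherwise,*
$$\chi(\tau(T))\le\lambda\tau(T)+\Theta-\kappa\eta.$$

*Proof.* *Step 1: the sets.* Write $c(\mu,y)=\mu q+(1-\mu)y$ for $\mu\in[0,1]$ and $y$ in the segment $[-d,d]$. These points form $S_0=\operatorname{conv}\{-d,d,q\}$.

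Scaling $d$ by a positive factor preserves (G1)–(G3). Choose a small $\mu_0\in(0,1)$ and then scale $d$ down so that:

- $f(c)=a^\top c$ on $C=\{c(\mu,y):\mu\le\mu_0\}$;
- $\|c(\mu,y)-z\|=g^\top(c(\mu,y)-z)$ for $\mu\ge\mu_0$ and $y,z\in[-d,d]$.

The second condition is achievable because, by homogeneity, the norm is linear on a neighbourhood of $[\mu_0q,q]$. By (G3) and compactness of the unit sphere, there is a rational $\kappa_0>0$ such that
$$\lambda\|c-z\|-a^\top(c-z)\ge\kappa_0\|c-z\|\qquad(c\in C,\ z\in[-d,d]).\tag{6}$$
Put $\alpha=-a^\top d>0$, $\beta=g^\top d>0$ and $D_0=\operatorname{diam}S_0$. These constants do not depend on the input.

Let $K=2M$, put $m_k=0$ for $k>M$, and define
$$\eta=\frac{\min\{\alpha/\lambda,\ \beta,\ \|q\|/2\}}{M+\bar T+\sum_km_k},\qquad
\kappa=\min\Big\{\kappa_0,\lambda,\frac{\lambda\eta}{D_0}\Big\},$$
$$\theta_k=\eta(1+m_k),\qquad w_k=\|q\|-\theta_k,\qquad
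S_k=\Big\{sd:-\frac{\lambda\theta_k}\alpha\le s\le\frac{\theta_k}\beta\Big\}.$$
Then $S_k\subseteq[-d,d]$ and $0<w_k\le D_0$.

*Step 2: one sample.* Fix $z=sd\in S_k$. Put $w=0$ if $s\le0$ and $w=w_k$ if $s>0$. We claim that every finitely supported $\mathbb P$ on $S_0$, with $t=\mathbb E_{\mathbb P}\|c-z\|$, satisfies
$$\mathbb E_{\mathbb P}f(c)\le\lambda t+\lambda\theta_k-\kappa|t-w|.\tag{7}$$
An atom $c(\mu,y)$ with $\mu>\mu_0$ lies on the segment from $c(\mu_0,y)$ to $q$. On this segment, $f$ is convex and the distance to $z$ is affine. Splitting the atom between the endpoints, with its mean preserved, keeps $t$ and does not decrease $\mathbb E f$. We may therefore assume that all atoms lie in $C\cup\{q\}$.

Let $\sigma(c)=\lambda\theta_k+\lambda\|c-z\|-f(c)$. By (6) and (G1),
$$\sigma(c)\ge(\lambda\theta_k+\alpha s)+\kappa_0\|c-z\|\quad(c\in C),$$
$$\sigma(q)=\lambda(\theta_k-\beta s)=\lambda\big(\|q-z\|-w_k\big).$$
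Both $\lambda\theta_k+\alpha s$ and $\theta_k-\beta s$ are nonnegative. There are two cases.

- If $s\le0$, then $\sigma(c)\ge\kappa_0\|c-z\|$ on $C$, and $\sigma(q)\ge\lambda\eta\ge\kappa D_0$.
- If $s>0$, then $\sigma(c)\ge\lambda\eta\ge\kappa D_0$ on $C$, and $\sigma(q)=\lambda\big|\|q-z\|-w\big|$.

Since $\big|\|c-z\|-w\big|\le D_0$, every atom satisfies $\sigma(c)\ge\kappa\big|\|c-z\|-w\big|$. Jensen's inequality gives (7).

Two choices attain the value $\lambda t+\lambda\theta_k$. The first starts at the left endpoint of $S_k$ and stays there, with $t=0$. The second starts at the right endpoint and moves to $q$, with $t=w_k$.

*Step 3: all samples.* Let $\mathcal W$ be the set of subset sums of $w_1,\dots,w_K$. Put
$$\Theta=\lambda\sum_k\theta_k,\qquad\tau_0=M(\|q\|-\eta),\qquad
\chi(t)=\lambda t+\Theta-\kappa\operatorname{dist}(t,\mathcal W).$$
Summing (7) and using $\kappa\le\lambda$ proves (a).

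The choice of $\eta$ gives $\tau(T)\ge\|q\|/2\ge\eta$. For $J\subseteq\mathcal K$,
$$\tau(T)-\sum_{k\in J}w_k=(M-|J|)\|q\|+\eta\Big(|J|-M+\sum_{k\in J}m_k-T\Big).$$
The last term is an integer multiple of $\eta$ with absolute value at most $\|q\|/2$. The difference is therefore zero if $|J|=M$ and $\sum_{k\in J}m_k=T$. In all other cases its absolute value is at least $\eta$.

Any subset of $\{1,\dots,M\}$ can be padded to cardinality $M$ with indices $k>M$. If $T$ is a subset sum, use the second choice of Step 2 on the resulting set $J$ and the first choice elsewhere. Otherwise, $\operatorname{dist}(\tau(T),\mathcal W)\ge\eta$. This proves (b). ∎

In parts (i) and (ii) below, the loss is $\ell(x,c)=f(c)$, the set $X$ is a singleton, and the input consists of $S_0,\dots,S_K$ and $\varepsilon$.

**Theorem 3.** *Fix a rational convex piecewise affine function $f$ on $\mathbb R^n$, $n\ge2$.*

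*(i) If $f$ has at most one nonconstant piece, then $V_\varepsilon$ is computable in polynomial time. Otherwise, deciding whether $V_\varepsilon$ is at least a given rational number is NP-hard.*

*(ii) In the latter case, unless NP = coNP, no algorithm running in time polynomial in the input length and $\log(1/\delta)$ can always output a minimization MILP with optimal value in $[V_\varepsilon,V_{(1+\delta)\varepsilon}]$. In particular, no exact MILP reformulation can be constructed in polynomial time.*

*(iii) When the loss and the dimension are part of the input, deciding whether the optimal value of (F) is at most a given rational number is $\Sigma_2^p$-hard. This holds for the $l_1$-norm, $X=\{0,1\}^{n'}$, boxes $S_0,\dots,S_K$, and a maximum of two biaffine functions.*

*Proof.* (i) The first assertion follows from Theorem 2(i). For the second, we reduce from the NP-complete Subset Sum problem [12], which asks whether $T$ is a subset sum of $m_1,\dots,m_M$. Apply Lemmas 3 and 4 with $\bar T=T$. Put $K\varepsilon=\tau(T)$ and $v^*=\lambda\tau(T)+\Theta$. By Lemma 1, $KV_\varepsilon\ge v^*$ for yes-instances and $KV_\varepsilon\le v^*-\kappa\eta$ for no-instances.

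(ii) In the same reduction, take $\delta=\kappa\eta/(4\lambda\tau(T))\le1$, which has polynomial encoding length. For no-instances,
$$KV_{(1+\delta)\varepsilon}\le\chi(\tau(T))+2\lambda\delta\tau(T)\le v^*-\kappa\eta/2.$$
The MILP therefore has a solution with objective at most $(v^*-\kappa\eta/2)/K$ exactly for the no-instances. MILP feasibility belongs to NP [13]. Thus the complement of Subset Sum belongs to NP, and NP = coNP.

(iii) The following problem is $\Sigma_2^p$-complete [14]; see [15] for its use in bilevel optimization. Given positive integers $m_1,\dots,m_M,T_0$ and $n'\le M$, decide whether some integer in $[T_0,T_0+2^{n'})$ is not a subset sum.

On the real line, $f(c)=\max\{-c,3c-3\}$ satisfies (G1)–(G3) with $a=-1$, $g=d=1$, $q=3$ and $\lambda=2$. Apply Lemma 4 with $\bar T=T_0+2^{n'}$. All resulting sets are intervals.

Append coordinates $y_i\in[0,e_i]$, where $e_i=\eta2^{i-1}$ for $i=1,\dots,n'$. Fix $y=0$ in the first sample and $y=e$ in all others. Set
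$$\ell(x,(c,y))=f(c)+2\lambda x^\top(y-e)+\frac\lambda Ke^\top x,\qquad K\varepsilon=\tau(T_0).$$
For $T(x)=T_0+\sum_i2^{i-1}x_i$, we have $K\varepsilon=\tau(T(x))+e^\top x$. Put $v^*=\lambda K\varepsilon+\Theta$.

If $T(x)$ is a subset sum, take the plan of Lemma 4(b) and also move each $y_i$ of the first sample to $e_ix_i$. Its cost is $K\varepsilon$ and its value is $v^*$. Hence $KV_\varepsilon(x)\ge v^*$.

Now suppose that $T(x)$ is not a subset sum. Consider a plan with cost $t$ in the coordinate $c$ and cost $t'\le K\varepsilon-t$ in the coordinates $y$. The term $2\lambda x^\top(y-e)$ is always nonpositive, and its expectation for the first sample is at most $2\lambda(t'-e^\top x)$. The value of the plan is therefore at most
$$\chi(t)+2\lambda\min\{0,\tau(T(x))-t\}+\lambda e^\top x
\le\chi(\tau(T(x)))+\lambda e^\top x\le v^*-\kappa\eta.$$
The first inequality holds because $\chi$ is nondecreasing and $2\lambda$-Lipschitz. Thus $\min_xKV_\varepsilon(x)\le v^*-\kappa\eta$ exactly for the yes-instances. ∎

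## 4. Analytical examples

**Example 1 (sharpness of Theorem 2).** Let $A>1$ and take
$$\ell(c)=|c|,\quad S_0=[-1,A],\quad S_1=[-1,0],\quad S_k=\{A\}\ \ (k\ge2),\quad K\varepsilon=A/2.$$
Then $L=D=1$. The constraints of (5) imply $s_1\ge1$, $s_1\ge A-\lambda A$, and $s_k\ge A$ for $k\ge2$. Hence $K\overline U\ge(K-1)A+(A+1)/2$.

For a plan with $z_1=-s$, put $\lambda=(A-1)/(A-1+2s)\le1$. The function $|c|-\lambda|c+s|$ is convex on each side of $-s$. Checking $c=-1,-s,A$ shows that its maximum on $S_0$ is $1-\lambda(1-s)$. If the plan has cost at most $A/2$, its value is at most
$$(K-1)A+\frac{\lambda A}2+1-\lambda(1-s)=(K-1)A+\frac{A+1}2-\frac\lambda2.$$
Consequently,
$$\overline U-V_\varepsilon\ge\frac1{2K}\cdot\frac{A-1}{A+1},$$
and the right-hand side tends to $LD/(2K)$ as $A\to\infty$.

**Example 2 (no exact rational MILP of any size).** Take the $l_1$-norm, $K=\varepsilon=1$, $X=[1/2,4/5]$, and
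$$S_0=[0,1]\times[0,4]\times[0,1],\qquad S_1=\{(s,4s,0):0\le s\le1\},$$
$$\ell(x,c)=2x+4(c_1-1)+\max\{0,4c_3-xc_2\}.$$
For $z=(s,4s,0)$, put $\lambda=4-4xs$, which lies in $[x,4]$. On $S_0$,
$$4(c_1-1)\le\lambda|c_1-s|-\lambda(1-s),$$
$$4c_3-xc_2\le\lambda c_3+x(4s-c_2)\le\lambda\big(c_3+|c_2-4s|\big).$$
Thus $\ell(x,c)\le2x+\lambda\|c-z\|_1-\lambda(1-s)$, and the worst-case expectation at $z$ is at most $2x+\lambda s$. This bound is attained by placing mass $s$ at $(1,4s,1)$ and mass $1-s$ at $(1,4s,0)$. Hence
$$V_1(x)=2x+\max_{0\le s\le1}4s(1-xs)=2x+\frac1x.$$
The optimal value of (F) is $2\sqrt2$. A finite optimal value of an MILP with rational data is rational [13], so no such MILP is an exact reformulation. This conclusion needs no complexity assumption.

## 5. Conclusions

The three-level problem with incomplete data can be solved to any prescribed accuracy by a single MILP for any number of loss pieces. The formulation is conservative and needs no additional integer variables. Among convex piecewise affine losses in dimension at least two, exact reformulations can be constructed in polynomial time for all polyhedral data precisely when at most one piece is nonconstant, unless NP = coNP.

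Two questions remain. We do not know whether the exponent $2$ of $1/\delta$ in Theorem 1 is optimal. We also report no computational experiments, so the practical choice between (F$_\delta$) and the much smaller formulation (5) is still to be studied.
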